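# A noise threshold for learning optimal static feedback in continuous-time stochastic $H_\infty$ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a static state feedback, designed from an inexact model or from data, can approach the optimal attenuation level of a linear Itô system. The system has $n$ states, $m_1$ control inputs and $d$ Brownian motions multiplying the state and the control. The cost weights are positive definite. If $d\ge m_1$, then for almost every stabilizable system the optimal level is attained, and coefficient errors of size $\delta$ cause a minimax loss of exact order $\delta^2$. If $d<m_1$ and $n\ge2$, which includes the classical noise-free problem, the loss has exact order $\delta$ on a nonempty open set of systems. We deduce the local minimax sample complexity, at a fixed high confidence, for short experiments with Gaussian sensor noise. In the first case, a loss of $\varepsilon$ requires order $\varepsilon^{-1}$ experiments for almost every system. In the second, it requires order $\varepsilon^{-2}$ for almost every system of the open set.

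**Keywords:** Stochastic $H_\infty$ control; control-dependent noise; sample complexity; high-gain feedback; robustness.

## 1. Introduction

$H_\infty$ control seeks a feedback that keeps the worst-case gain from the disturbance to the cost below a level $\gamma$ [1]. For linear Itô systems [2], it leads to a game algebraic Riccati equation that can be solved iteratively [3, 4]. The optimal level $\gamma^*$ is delicate even without noise, because it may be approached only by gains that tend to infinity [5].

For unknown dynamics, Sun and Jia [6] solved the Riccati equation by a two-loop policy iteration that uses one batch of data. They also showed that each loop tolerates small errors. Later work allows both players to enter the diffusion [7] and treats mean-field systems [8]. Sample complexity and robustness of related designs are studied in [9, 10]. All these works fix the level in advance. They do not tell us how close to $\gamma^*$ a learned gain can come.

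For a quadratic cost, the corresponding question is settled: a model error $\delta$ costs order $\delta^2$ [11, 12]. Learning and identification under multiplicative noise are studied in [13, 14], and lower bounds for estimating an $H_\infty$ norm are given in [15]. The $H_\infty$ norm is not a smooth function of the gain, so one might expect a loss of order $\delta$ when it is the objective. We show that the answer depends on the number $d$ of noise sources and the number $m_1$ of control inputs.

Our results concern static state feedback and positive definite weights. Their constants are local to the system.

- We give an invariant-subspace condition under which the optimal level is attained by a finite gain. It holds for almost every stabilizable system when $d\ge m_1$.
- When $d\ge m_1$, we prove that the minimax loss has exact order $\delta^2$ at almost every stabilizable system. This includes the single-input, single-noise setting of the examples in [6].
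- When $d<m_1$ and $n\ge2$, we construct an open set of systems on which the loss has exact order $\delta$. Thus, for $n\ge2$, the quadratic bound holds almost everywhere **if and only if $d\ge m_1$**.
- For short experiments with Gaussian sensor noise, we obtain matching local bounds on the sample size. They are of order $\varepsilon^{-1}$ and $\varepsilon^{-2}$ at almost every system of the two respective sets.

To our knowledge, these are the first minimax rates for learning the optimal attenuation level with multiplicative noise. Three ideas are borrowed. The convex formulation through the inverse Riccati variable is standard [5, 16]. Completion of squares plays the same role as in the analysis of the quadratic regulator [11]. Perturbations that leave a closed loop unchanged are used for lower bounds in [12].

Section 2 formulates the problem and states the main theorems. Section 3 proves attainment and gives the algorithm. Section 4 proves the upper and lower bounds, and Section 5 gives examples.

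*Notations.* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, also for tuples of matrices. $S^+$ is the pseudoinverse. We write $a\asymp b$ if $a/b$ lies between two positive constants. "Almost every" refers to Lebesgue measure on the coefficients. Constants $c>0$ and those in $O(\cdot)$ are uniform in a neighborhood of the system under discussion.

## 2. Problem formulation and some preliminaries

Let $W_1,\dots,W_d$, $d\ge0$, be independent Brownian motions on a filtered probability space. Consider

$$
dX=(AX+B_1u+B_2v)\,ds+\sum_{i=1}^d(C_iX+D_iu)\,dW_i, \tag{1}
$$

with state $X\in\mathbb R^n$, control $u\in\mathbb R^{m_1}$ and disturbance $v\in\mathbb R^{m_2}$. The model of [6] has $d=1$.

Let $\theta$ be the tuple of all coefficients in (1). A gain $L$ is *stabilizing* if $u=LX$ and $v=0$ give $\mathbb E|X(s)|^2\to0$ from every initial state. Let $\Theta$ be the open set of $\theta$ that have a stabilizing gain and $B_2\ne0$.

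**Definition 2.1.** Fix known weights $Q>0$ and $R>0$. For a stabilizing $L$, let $\gamma(L,\theta)$ be the least $\gamma$ such that

$$
\mathbb E\int_0^\infty(X^\top QX+u^\top Ru)\,ds\le\gamma^2\,\mathbb E\int_0^\infty|v|^2ds
$$

for $X(0)=0$, $u=LX$ and every square-integrable progressively measurable $v$. For other $L$, put $\gamma(L,\theta)=\infty$. The *optimal level* and the *loss* are

$$
\gamma^*(\theta)=\inf_L\gamma(L,\theta),\qquad e(L,\theta)=\gamma(L,\theta)-\gamma^*(\theta).
$$

The minimax loss caused by a coefficient error $\delta$ is

$$
\omega(\theta_0,\delta)=\inf_L\ \sup_{\|\theta-\theta_0\|\le\delta}e(L,\theta).
$$

After a linear change of state and input coordinates, we assume $Q=I$ and $R=I$.

**Theorem 2.2.** As $\delta\downarrow0$, the following hold.

1. For every $\theta_0\in\Theta$, $\omega(\theta_0,\delta)=O(\delta)$.
2. If $d\ge m_1$, then for almost every $\theta_0\in\Theta$ the optimal level is attained and $\omega(\theta_0,\delta)\asymp\delta^2$.
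3. If $d<m_1$ and $n\ge2$, there is a nonempty open set $\mathcal O\subset\Theta$ such that $\omega(\theta_0,\delta)\asymp\delta$ for every $\theta_0\in\mathcal O$.

**Definition 2.3.** Fix a duration $h>0$ and a known sensor noise level $\sigma>0$. In one *experiment*, the learner chooses $(x,u,v)$ in the unit ball, starts (1) at $x$, and holds $u,v$ constant. It observes $X(h)+\sigma\zeta$, where $\zeta$ is an independent standard Gaussian vector. Each experiment uses fresh noise, and its design may depend on earlier results.

Put $J=n(n+m_1)+1$ and fix $0<p<1/(2J)$. For $U\subset\Theta$, let $N(U,\varepsilon)$ be the least number of experiments with which some learner outputs a gain $\hat L$ satisfying

$$
\mathbb P_\theta\{e(\hat L,\theta)\le\varepsilon\}\ge1-p\qquad\text{for every }\theta\in U.
$$

**Theorem 2.4.** For almost every $\theta_0\in\Theta$, every sufficiently small neighborhood $U$ of $\theta_0$ and every sufficiently small $h$, the following hold as $\varepsilon\downarrow0$.

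1. $N(U,\varepsilon)=O(\varepsilon^{-2})$.
2. If $d\ge m_1$, then $N(U,\varepsilon)\asymp\varepsilon^{-1}$.
3. If $d<m_1$, $n\ge2$ and $\theta_0\in\mathcal O$, then $N(U,\varepsilon)\asymp\varepsilon^{-2}$.

The constants may depend on $\theta_0,U,h,\sigma,p$. The upper bounds use one nonadaptive batch and also hold for $\sigma=0$.

We next give a convex description of the optimal level. Write $A_L=A+B_1L$, $C_{i,L}=C_i+D_iL$ and

$$
\mathcal R_\theta(P,L,\mu)=A_L^\top P+PA_L+\sum_iC_{i,L}^\top PC_{i,L}+I+L^\top L+\mu PB_2B_2^\top P.
$$

**Lemma 2.5** (stochastic bounded real lemma [2, 3]). Let $\mu>0$. Then $\gamma(L,\theta)<\mu^{-1/2}$ if and only if $\mathcal R_\theta(P,L,\mu)<0$ for some $P>0$.

If only $\mathcal R_\theta(P,L,\mu)\le0$ with $P>0$, Itô's formula for $X^\top PX$ shows that $L$ is stabilizing and $\gamma(L,\theta)\le\mu^{-1/2}$.

For symmetric $S$ and $Y\in\mathbb R^{m_1\times n}$, put $G_i=C_iS+D_iY$. Let $G$, $C$, $D$ be the vertical stacks of the $G_i$, $C_i$, $D_i$. Define

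$$
\Phi^0_\theta(S,Y)=AS+SA^\top+B_1Y+Y^\top B_1^\top+S^2+Y^\top Y,
$$

and, for $S>0$,

$$
\Phi_\theta(S,Y)=\Phi^0_\theta(S,Y)+\sum_iG_i^\top S^{-1}G_i.
$$

Both functions are matrix convex in $(S,Y)$. With $S=P^{-1}$ and $Y=LS$, we have $S\mathcal R_\theta S=\Phi_\theta+\mu B_2B_2^\top$.

Call $(S,Y,\mu)$ *feasible* for $\theta$ if $\mu\ge0$, $S\ge0$ and

$$
\mathcal L_\theta(S,Y,\mu):=\begin{bmatrix}-\Phi^0_\theta(S,Y)-\mu B_2B_2^\top&G^\top\\ G&I_d\otimes S\end{bmatrix}\ge0. \tag{2}
$$

The function $\mathcal L_\theta$ is matrix concave. For $S>0$, condition (2) is equivalent to $\Phi_\theta+\mu B_2B_2^\top\le0$. Put

$$
\mu(L,\theta)=\gamma(L,\theta)^{-2},\qquad \mu^*(\theta)=\gamma^*(\theta)^{-2},\qquad g(L,\theta)=\mu^*(\theta)-\mu(L,\theta).
$$

**Lemma 2.6.** Let $\theta\in\Theta$.

1. Feasible triples are bounded, uniformly near $\theta$. If $\theta_k\to\theta$, any sequence of triples feasible for $\theta_k$ has a subsequence converging to a triple feasible for $\theta$.
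2. $\mu^*(\theta)\in(0,\infty)$ is the maximum of $\mu$ over feasible triples.
3. If $g(L,\theta)<\varepsilon<\mu^*(\theta)$, then $(S,LS,\mu^*(\theta)-\varepsilon)$ is feasible for some $S>0$.

*Proof.* The upper left block of (2) gives

$$
(S+A)(S+A)^\top+(Y^\top+B_1)(Y^\top+B_1)^\top+\mu B_2B_2^\top\le AA^\top+B_1B_1^\top.
$$

Since $B_2\ne0$ and (2) is a closed condition, this proves (1) of the lemma.

By Lemma 2.5 there is a strictly feasible triple, with $S>0$, $\mu>0$ and $\mathcal L_\theta>0$. Convex combinations with it approximate every feasible triple by strictly feasible ones. Assertions 2 and 3 now follow from Lemma 2.5. ∎

Lemma 4.1 will show that $\mu^*$ is locally Lipschitz. Consequently $e\ge cg$ locally, and $e=O(g)$ when $g$ is small. We may therefore prove all bounds for $g$.

We also use three standard facts about semialgebraic sets [17].

- They are preserved by projection, which does not increase dimension.
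- A semialgebraic set of less than full dimension has a closure of measure zero.
- A semialgebraic function on an open set is analytic outside such a set.

## 3. The optimal gain and an algorithm for the unknown dynamics case

Since $L=YS^{-1}$, an unbounded gain corresponds to a singular $S$. A very large gain presses the state onto a subspace, and it is useful only if the noise does not push the state off that subspace. This suggests the following condition.

**Assumption 3.1.** There are no gain $L$ and subspace $V\ne\mathbb R^n$ such that $V$ is invariant under every $C_{i,L}$ and one of the following holds:

- (a) $D_1u,\dots,D_du\in V$ for some $u\ne0$;
- (b) $V$ contains the range of $B_2$ and is invariant under $A_L$.

For $d=m_1=1$, alternative (a) is excluded exactly when $(C_1,D_1)$ is controllable.

**Theorem 3.2.** Let $\theta_0\in\Theta$ satisfy Assumption 3.1. Then every feasible triple with $\mu>0$ has $S>0$, and the optimal level is attained. Moreover, for $\theta$ near $\theta_0$, all feasible triples with $\mu\ge\mu^*(\theta_0)/2$ satisfy $S\ge cI$.

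*Proof.* Suppose that $(S,Y,\mu)$ is feasible, $\mu>0$, and $V=\operatorname{ran}S\ne\mathbb R^n$. By (2), $\operatorname{ran}G_i\subset V$. Put $L=YS^+$. For $x\in V$,

$$
C_{i,L}x=G_iS^+x\in V.
$$

For $y\in\ker S$, we have $D_iYy=G_iy\in V$. As (a) is excluded, $Yy=0$. Hence $Y=LS$.

For the same $y$,

$$
0\ge y^\top(\Phi^0+\mu B_2B_2^\top)y=\mu|B_2^\top y|^2.
$$

Thus $B_2^\top y=0$, and the negative semidefinite matrix $\Phi^0+\mu B_2B_2^\top$ annihilates $y$. The latter identity reads $SA_L^\top y=0$. Therefore $V$ contains $\operatorname{ran}B_2$ and is invariant under $A_L$. This is (b), a contradiction.

An optimal triple now gives the optimal gain $YS^{-1}$. The uniform bound follows from Lemma 2.6(1). ∎

**Proposition 3.3.** If $d\ge m_1$, the systems that violate Assumption 3.1 form a semialgebraic set of positive codimension.

*Proof.* Fix $k=\dim V$ and $r=n-k\ge1$.

In case (a), invariance of $V$ depends only on $L|_V$ modulo the line $\mathbb Ru$. The subspace, the line and this quotient map have

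$$
rk+(m_1-1)+(m_1-1)k
$$

parameters. Once they are fixed, $D_iu\in V$ imposes $dr$ independent linear equations on $D$. Invariance imposes a further $drk$ on $C$. The codimension is therefore at least

$$
(k+1)(dr-m_1+1)-rk\ge(k+1)r-rk=r,
$$

where we used $(d-1)r\ge m_1-1$.

In case (b), the pair $(V,L|_V)$ has $rk+m_1k$ parameters. It imposes $(d+1)rk+rm_2$ independent linear equations on $(A,C,B_2)$. The codimension is at least $(dr-m_1)k+rm_2>0$. ∎

Under Assumption 3.1, the matrices $S$ that occur in optimal triples form a compact convex set of positive definite matrices. Let $S(\theta)$ be its element of least norm, and define

$$
P=S(\theta)^{-1},\qquad H=I+\sum_iD_i^\top PD_i,\qquad
L^*(\theta)=-H^{-1}\Big(B_1^\top P+\sum_iD_i^\top PC_i\Big). \tag{3}
$$

Call $\theta_0\in\Theta$ *regular* if, on a neighborhood of it, Assumption 3.1 holds and $\mu^*$ and $L^*$ are analytic. Both functions are semialgebraic. By Proposition 3.3, almost every system in $\Theta$ is regular when $d\ge m_1$.

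**Algorithm 1** (certainty equivalence at the optimal level).

1. Divide the experiments evenly among finitely many design points $(x,u,v)$.
2. Fit $\hat\theta$ to the empirical first and second moments by least squares.
3. Maximize $\mu$ over the triples feasible for $\hat\theta$, and select the optimal $S$ of least norm.
4. Output $L^*(\hat\theta)$ from (3), or an arbitrary gain if $S$ is singular.

Step 3 consists of two convex programs. It needs neither a prescribed level nor an initial stabilizing gain. The design points and the local fitting set are specified in Section 4.4.

## 4. Robustness analysis of the learned gain

### 4.1. Upper bounds

**Lemma 4.1.** Let $\theta_0\in\Theta$. For $\hat\theta$ near $\theta_0$ and small $\delta$, there is a gain $L$ with $g(L,\theta)=O(\delta)$ for all $\|\theta-\hat\theta\|\le\delta$. Moreover, $\mu^*$ is locally Lipschitz.

*Proof.* Fix a strictly feasible triple for $\theta_0$. It satisfies $\mathcal L_\theta\ge\eta I$ throughout a neighborhood, for some $\eta>0$. Combine it, with weight $t$, with an optimal triple for $\hat\theta$. The resulting triple has

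$$
S>0,\qquad \mu\ge(1-t)\mu^*(\hat\theta),\qquad \mathcal L_{\hat\theta}\ge t\eta I.
$$

The triple is bounded, so $\|\mathcal L_\theta-\mathcal L_{\hat\theta}\|=O(\delta)$. For a suitable $t=O(\delta)$, it is therefore feasible for every $\theta$ in the ball.

With $L=YS^{-1}$ we get

$$
\mu^*(\theta)\ge\mu(L,\theta)\ge\mu^*(\hat\theta)-O(\delta).
$$

Exchanging $\theta$ and $\hat\theta$ proves the Lipschitz property. The bound on $g$ follows. ∎

**Lemma 4.2.** Let $\theta\in\Theta$ satisfy Assumption 3.1, and let $H$ be as in (3). If $\eta:=\|H\|\,\|L-L^*(\theta)\|^2<1$, then

$$
\mu(L,\theta)\ge(1-\eta)\mu^*(\theta).
$$

In particular, for $\theta,\hat\theta$ near a regular system,

$$
g(L^*(\hat\theta),\theta)=O(\|\hat\theta-\theta\|^2). \tag{4}
$$

*Proof.* With $P$ from (3), completion of squares gives

$$
\mathcal R_\theta(P,L,\mu^*)=\mathcal R_\theta(P,L^*,\mu^*)+(L-L^*)^\top H(L-L^*).
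$$

The left side is negative semidefinite for some gain, so $\mathcal R_\theta(P,L^*,\mu^*)\le0$. For the given $L$, it follows that $\mathcal R_\theta(P,L,\mu^*)\le\eta(I+L^\top L)$. Moving this term to the left and dividing by $1-\eta$ yields

$$
\mathcal R_\theta\big(P/(1-\eta),\,L,\,(1-\eta)\mu^*\big)\le0.
$$

This proves the first assertion. Near a regular system $L^*$ is Lipschitz and $H$ is bounded, which gives (4). ∎

The lemma applies to any error in the gain. In particular, a numerical error of order $\delta$ in computing $L^*(\hat\theta)$ also costs only $O(\delta^2)$.

### 4.2. The quadratic lower bound

Fix a regular $\theta_0$. For nearby $\theta$, maximize $\mu$ subject to $\Phi_\theta+\mu B_2B_2^\top\le0$ over $S>0$. This convex program satisfies Slater's condition. Hence it has a multiplier $Z=Z(\theta)\ge0$ with

$$
\operatorname{tr}(ZB_2B_2^\top)=1,\qquad \min_{S>0,\,Y}\operatorname{tr}\big(Z\Phi_\theta(S,Y)\big)=-\mu^*(\theta).
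$$

Evaluation at a fixed strictly feasible point shows that $Z$ is locally bounded. Write $\nabla_A$ and $\nabla_B$ for gradients with respect to $A$ and $B_1$.

**Lemma 4.3.** Let $\theta$ be near $\theta_0$. If $(S,Y,\mu^*(\theta)-\varepsilon)$ is feasible and $\varepsilon\ge0$ is small, then

$$
\nabla_A\mu^*(\theta)=-2ZS+O(\sqrt\varepsilon),\qquad \nabla_B\mu^*(\theta)=-2ZY^\top+O(\sqrt\varepsilon), \tag{5}
$$

$$
\Big(B_1^\top+Y+\sum_iD_i^\top S^{-1}G_i\Big)Z=O(\sqrt\varepsilon). \tag{6}
$$

*Proof.* Let $f=\operatorname{tr}(Z\Phi_\theta)$, and let $(S_*,Y_*)$ be optimal, so that it minimizes $f$. The function $f-\|SZ^{1/2}\|^2-\|YZ^{1/2}\|^2$ is convex. Hence, for all $S>0$ and $Y$,

$$
f(S,Y)\ge-\mu^*(\theta)+\|(S-S_*)Z^{1/2}\|^2+\|(Y-Y_*)Z^{1/2}\|^2. \tag{7}
$$

Let $\theta'$ be obtained by adding $(a,b)$ to $(A,B_1)$. This adds $2\langle a,ZS\rangle+2\langle b,ZY^\top\rangle$ to $f$. Apply (7) to an optimal triple for $\theta'$ and complete squares:

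$$
\mu^*(\theta')\le\mu^*(\theta)-2\langle a,ZS_*\rangle-2\langle b,ZY_*^\top\rangle+\|Z^{1/2}a\|^2+\|Z^{1/2}b\|^2.
$$

Since $\mu^*$ is differentiable, its two gradients are $-2ZS_*$ and $-2ZY_*^\top$.

The triple in the statement has $S\ge cI$ by Theorem 3.2, and $f(S,Y)\le-\mu^*+\varepsilon$. Thus (7) gives (5).

Finally, $f(S,\cdot)$ is a convex quadratic with bounded Hessian. Its value at $Y$ is within $\varepsilon$ of its minimum, so its gradient there is $O(\sqrt\varepsilon)$. This is (6). ∎

Let $E_0=0$, and let $E_1,\dots,E_{J-1}$ be an orthonormal basis for the perturbations of $(A,B_1)$.

**Proposition 4.4.** If $\theta_0$ is regular, then for all small $\delta$ and every gain $L$,

$$
\max_{0\le j<J}g(L,\theta_0+\delta E_j)\ge c\delta^2.
$$

*Proof.* Otherwise there are $\delta_k\to0$ and gains $L_k$ for which this maximum is $o(\delta_k^2)$. By Lemma 2.6 and Theorem 3.2, we may assume that $L_k\to L$ and that $(S,LS,\mu^*(\theta_0))$ is feasible for $\theta_0$, with $S>0$.

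Define

$$
F_L(\theta)=\nabla_B\mu^*(\theta)-\nabla_A\mu^*(\theta)L^\top.
$$

By Lemma 2.6(3) and (5), $F_{L_k}(\theta_0+\delta_kE_j)=o(\delta_k)$ for every $j$. Taking limits and difference quotients shows that $F_L$ and all its first derivatives in $(A,B_1)$ vanish at $\theta_0$.

Fix $\Delta\in\mathbb R^{n\times m_1}$, and perturb $(A,B_1)$ in the direction $\Gamma=(-\Delta L,\Delta)$. The derivative of $\mu^*$ along $\Gamma$ is $\langle F_L,\Delta\rangle$. So this derivative vanishes at $\theta_0$, and $\Gamma$ lies in the kernel of the Hessian of $\mu^*$ in $(A,B_1)$. Along $\theta_t=\theta_0+t\Gamma$, we therefore have

$$
\nabla_A\mu^*(\theta_t)=\nabla_A\mu^*(\theta_0)+O(t^2),\qquad \mu^*(\theta_t)=\mu^*(\theta_0)+O(|t|^3).
$$

The closed loop under $L$ does not depend on $t$. Thus $(S,LS,\mu^*(\theta_0))$ is feasible for every $\theta_t$, and Lemma 4.3 applies with $\varepsilon=O(|t|^3)$. As $S$ is invertible, (5) gives $Z(\theta_t)=Z(\theta_0)+o(t)$.

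Subtracting (6) at $t=0$ from (6) at $t$ now yields

$$
t\,\Delta^\top Z(\theta_0)=o(t).
$$

Since $\Delta$ is arbitrary, $Z(\theta_0)=0$. This contradicts $\operatorname{tr}(ZB_2B_2^\top)=1$. ∎

### 4.3. The linear lower bound

When $d<m_1$, the controller can use $d$ inputs to cancel the noise across a hyperplane and one more input to apply a high gain. We construct systems in which every nearly optimal gain must locate this hyperplane to first order.

**Proposition 4.5.** Let $d<m_1$ and $n\ge2$. There is a nonempty open set $\mathcal O\subset\Theta$ with the following property. For every $\theta\in\mathcal O$ and small $\delta$, there is $\theta'$ with $\|\theta'-\theta\|\le\delta$ such that

$$
\max\{g(L,\theta),g(L,\theta')\}\ge c\delta\qquad\text{for every gain }L.
$$

*Proof.* **Step 1: a reference system.** Let $e_j$ and $f_j$ be the standard bases of $\mathbb R^n$ and $\mathbb R^{m_1}$. Put

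$$
S_0=I-e_1e_1^\top,\qquad M=\tfrac12I+\sum_{j=1}^{n-1}(e_je_{j+1}^\top-e_{j+1}e_j^\top),\qquad b_\pm=e_1\pm\tfrac12e_2.
$$

Define $\theta^\circ$ by

$$
A=M-S_0,\qquad B_1=b_+f_1^\top,\qquad B_2=[\,b_-\ 0\,\cdots\,0\,],\qquad C_i=0,\qquad D_i=e_1f_{i+1}^\top.
$$

The last formula uses $d<m_1$. Put $Y_0=-f_1b_+^\top$.

Both $MS_0+S_0M^\top-S_0$ and $b_+b_+^\top-b_-b_-^\top$ equal $e_1e_2^\top+e_2e_1^\top$. With $E=S-S_0$, it follows that

$$
\Phi^0_{\theta^\circ}(S,Y)+\mu b_-b_-^\top=ME+EM^\top+E^2+(Y-Y_0)^\top(Y-Y_0)+(\mu-1)b_-b_-^\top. \tag{8}
$$

All eigenvalues of $M$ have real part $1/2$, and the pair $(e_1^\top,M)$ is observable. Hence $M^\top Z_0+Z_0M=e_1e_1^\top$ has a solution $Z_0>0$. For a triple feasible for $\theta^\circ$, the trace of (8) against $Z_0$ gives

$$
e_1^\top Se_1+\|EZ_0^{1/2}\|^2+\|(Y-Y_0)Z_0^{1/2}\|^2+(\mu-1)\,b_-^\top Z_0b_-\le0. \tag{9}
$$

So a triple feasible for $\theta^\circ$ with $\mu\ge1$ must equal $(S_0,Y_0,1)$.

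**Step 2: continuation through singular $S$.** For $S>0$, completion of squares shows that the minimum of $\Phi_\theta(S,Y)$ over $Y$, in the matrix order, is

$$
\Psi_\theta(S)=AS+SA^\top+S^2-B_1B_1^\top+(CS-DB_1^\top)^\top(I_d\otimes S+DD^\top)^{-1}(CS-DB_1^\top).
$$

The last term is absent when $d=0$. At $(\theta^\circ,S_0)$, the matrix being inverted is the identity. Thus $\Psi$ is analytic near this point, even where $S$ is singular or indefinite.

At $\theta^\circ$ the last term vanishes for all $S$, and $\Psi_{\theta^\circ}(S_0)+b_-b_-^\top=0$. The derivative in $S$ at $S_0$ is the invertible map $E\mapsto ME+EM^\top$.

By the implicit function theorem, the equation

$$
\Psi_\theta(S)+\mu B_2B_2^\top+T=0
$$

has a locally unique analytic solution $S=\mathcal S(\theta,\mu,T)$ near $S_0$. Here $(\theta,\mu,T)$ is near $(\theta^\circ,1,0)$ and $T$ is symmetric.

The smallest eigenvalue $\lambda(\theta,\mu,T)$ of this solution is simple, hence analytic. At the reference point,

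$$
\lambda=0,\qquad \partial_\mu\lambda=-b_-^\top Z_0b_-<0,\qquad \nabla_T\lambda=-Z_0<0.
$$

Therefore $\lambda(\theta,\bar\mu,0)=0$ defines a continuous function $\bar\mu(\theta)$ near $1$. Moreover, in a small neighborhood,

$$
\lambda(\theta,\mu,T)\le\lambda(\theta,\mu,0)-c\operatorname{tr}T\qquad\text{if }T\ge0. \tag{10}
$$

For $\mu$ slightly below $\bar\mu(\theta)$, the matrix $\mathcal S(\theta,\mu,0)$ is positive definite. With the minimizing $Y$, it gives a feasible triple. Hence every nearby $\theta$ belongs to $\Theta$, and $\mu^*(\theta)\ge\bar\mu(\theta)$.

**Step 3: nearly optimal gains.** By (9) and Lemma 2.6(1), we can choose a neighborhood $\mathcal O$ of $\theta^\circ$ and $\varepsilon_0>0$ as follows. For $\theta\in\mathcal O$, all feasible triples with $\mu\ge\mu^*(\theta)-\varepsilon_0$ are as close to $(S_0,Y_0,1)$ as we wish.

Take such a triple with $S>0$. The matrix $T=-\Psi_\theta(S)-\mu B_2B_2^\top$ is small and positive semidefinite, and $S=\mathcal S(\theta,\mu,T)$. Since $\lambda>0$, inequality (10) forces $\mu<\bar\mu(\theta)$. Thus $\mu^*=\bar\mu$ on $\mathcal O$.

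Writing $\mu=\mu^*(\theta)-\varepsilon$, we obtain from (10)

$$
0<\lambda=O(\varepsilon),\qquad T=O(\varepsilon),\qquad S=\mathcal S(\theta,\mu^*(\theta),0)+O(\varepsilon).
$$

Let $y(\theta)$ be the unit kernel vector of $\mathcal S(\theta,\mu^*(\theta),0)$ near $e_1$. The corresponding unit eigenvector of $S$ is $\hat y=y(\theta)+O(\varepsilon)$. All other eigenvalues of $S$ are near $1$. For $L=YS^{-1}$, it follows that

$$
f_1^\top L=\lambda^{-1}(f_1^\top Y\hat y)\,\hat y^\top+O(1),
$$

where $f_1^\top Y\hat y$ is near $f_1^\top Y_0e_1=-1$. Together with Lemma 2.6(3), this proves that for small $\varepsilon$,

$$
g(L,\theta)<\varepsilon\quad\Longrightarrow\quad-\frac{L^\top f_1}{|L^\top f_1|}=y(\theta)+O(\varepsilon). \tag{11}
$$

**Step 4: a rotated system.** Let $\Omega$ be a rotation through a small angle $\varphi$ in a plane containing $y(\theta)$. Set

$$
\theta'=(\Omega A\Omega^\top,\ \Omega B_1,\ \Omega B_2,\ \Omega C_i\Omega^\top,\ \Omega D_i).
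$$

Then $\|\theta'-\theta\|=O(\varphi)$ and $g(L,\theta')=g(L\Omega,\theta)$.

Suppose that $g(L,\theta)$ and $g(L,\theta')$ are both less than a small $\varepsilon$. Applying (11) to $L$ and to $L\Omega$ gives $|\Omega^\top y(\theta)-y(\theta)|=O(\varepsilon)$. Hence $\varepsilon\ge c\varphi$. Taking $\varphi$ to be a small multiple of $\delta$ finishes the proof. ∎

*Proof of Theorem 2.2.* Assertion 1 is Lemma 4.1. If $d\ge m_1$, almost every system is regular, and assertion 2 follows from Theorem 3.2, (4) and Proposition 4.4. Assertion 3 follows from assertion 1 and Proposition 4.5. ∎

### 4.4. From model errors to sample sizes

*Proof of Theorem 2.4.* **Upper bounds.** Let

$$
\Sigma(x,u)=\sum_i(C_ix+D_iu)(C_ix+D_iu)^\top,\qquad \tau(\theta)=(A,B_1,B_2,\Sigma),
$$

where $\Sigma$ is identified with its polynomial coefficients. By Lemma 2.5, $\gamma(L,\theta)$ depends on $\theta$ only through $\tau(\theta)$.

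The polynomial map $\tau$ has locally constant rank at almost every $\theta_0$. At such a point, the constant rank theorem gives a compact piece $\mathcal K$ of a submanifold through $\theta_0$ on which $\tau$ is bi-Lipschitz. For small $U$, each $\theta\in U$ has a representative $\theta^\sharp\in\mathcal K$ with $\tau(\theta^\sharp)=\tau(\theta)$. We take $\mathcal K$ small enough for Section 4.1 to apply.

Choose finitely many design points in the unit ball whose values determine every polynomial of degree at most two in $(x,u,v)$. At these points, consider

$$
h^{-1}\big(\mathbb EX(h)-x\big),\qquad h^{-1}\big(\mathbb EX(h)X(h)^\top-xx^\top\big). \tag{12}
$$

The first two moments of $(X,u,v)$ solve a linear differential equation whose coefficients are linear in $\tau$. Put $w=Ax+B_1u+B_2v$. As $h\to0$, the quantities (12) converge, in $C^1$ on bounded sets of $\tau$, to

$$
w,\qquad wx^\top+xw^\top+\Sigma(x,u).
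$$

The limit is an injective linear function of $\tau$. For small $h$, the moment map (12) is therefore bi-Lipschitz on $\mathcal K$.

After $\sigma^2I$ is subtracted from the empirical second moments, $N$ experiments estimate (12) with mean-square error $O(1/N)$. A least-squares fit $\hat\theta\in\mathcal K$ consequently satisfies

$$
\mathbb E\|\hat\theta-\theta^\sharp\|^2=O(1/N)
$$

uniformly on $U$. By Markov's inequality, $\|\hat\theta-\theta^\sharp\|\le\delta_N=O((pN)^{-1/2})$ with probability at least $1-p$.

On this event, the gain of Lemma 4.1 with $\delta=\delta_N$ has loss $O(N^{-1/2})$. If $\theta_0$ is regular, Algorithm 1 has loss $O(N^{-1})$ by (4).

**Lower bounds.** Drive two nearby systems $\theta,\theta'$ with the same Brownian motions and design point. Gronwall's inequality gives

$$
\mathbb E|X^\theta(h)-X^{\theta'}(h)|^2=O(\|\theta-\theta'\|^2).
$$

By joint convexity, the relative entropy of the two noisy observations is at most this expectation divided by $2\sigma^2$. The chain rule and Pinsker's inequality bound the total variation distance after $N$ adaptive experiments by $O(\sqrt N\,\|\theta-\theta'\|)$.

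Take $\delta=c_0N^{-1/2}$ with $c_0$ small. Propositions 4.4 and 4.5 give at most $J$ systems $\theta_j\in U$, all within $\delta$ of $\theta_0$, such that every gain has loss at least $c\delta^\alpha$ on one of them. Here $\alpha=2$ in case 2 and $\alpha=1$ in case 3. For some $j$, therefore,

$$
\mathbb P_{\theta_0}\{e(\hat L,\theta_j)\ge c\delta^\alpha\}\ge1/J.
$$

For small $c_0$, the total variation distance is at most $1/(2J)$. The same event then has probability at least $1/(2J)>p$ under $\theta_j$. Any successful learner must have $\varepsilon\ge cN^{-\alpha/2}$, which proves both lower bounds. ∎

## 5. Examples

**Example 1** (noise bounds the gain). Consider

$$
dX=(aX+bu+v)\,ds+\kappa u\,dW,
$$

with $a>0$ and $b^2>2a\kappa^2$. Minimizing over $Y$ gives

$$
\mu^*=\sup_{S>0}\Big(\frac{b^2S}{S+\kappa^2}-2aS-S^2\Big),\qquad L=-\frac b{S+\kappa^2}.
$$

For $\kappa\ne0$, the supremum is attained at a positive $S$. For $\kappa=0$, it equals $b^2$ and is approached only as $S\downarrow0$, with an unbounded gain.

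**Example 2** (the first example of [6]). Here $n=2$, $d=m_1=m_2=1$, and $(C,D)$ is controllable. The only candidate in Assumption 3.1(b) is $V=\operatorname{ran}B_2$. Its invariance under $A+B_1L$ requires $LB_2\approx-1.30$, whereas invariance under $C+DL$ requires $LB_2\approx-0.65$. The assumption therefore holds. The optimal level is attained, and Lemma 4.2 bounds the loss quadratically in the gain error.

**Example 3** (the source of the linear loss). For $n=2$, $d=0$ and $m_1=m_2=1$, the reference system of Section 4.3 is

$$
A=\begin{bmatrix}1/2&1\\-1&-1/2\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\1/2\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\-1/2\end{bmatrix},
$$

and $\gamma^*=1$. The infinite-gain limit that enforces $x_1=0$ gives, in the Laplace variable $s$,

$$
x_2=-\frac{v}{s+1},\qquad u=-\frac{sv}{s+1}.
$$

Its gain equals $1$ at every frequency.

If the constraint is tilted to $x_1=\eta x_2$, the gain becomes $1+\eta+O(\eta^2)$ at high frequency and $1-\tfrac54\eta+O(\eta^2)$ at zero frequency. An error of either sign thus causes a first-order loss.

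**Remark 5.1.** The lower bounds concern static gains and do not cover dynamic or adaptive controllers. The lower bounds on sample size use sensor noise, whereas Theorem 2.2 involves no observation model. When $d<m_1$, we have shown that the slow rate occurs on an open set, but we have not classified all systems that have it.
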